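# Bin packing with fixed number of bins: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen, Kratsch, Marx, and Schlotter proved that UNARY BIN PACKING is W[1]-hard when the parameter is the number of bins. We give a direct proof of this theorem by a polynomial-time reduction from INDEPENDENT SET. The reduction uses $k+1$ bins to detect an independent set of size $k$, and its correctness rests on a single congruence. It needs no vector packing problem, no non-averaging sets, and no sumfree sets. We also shorten the proof of the other theorem of these authors: a packing into at most $OPT+1$ bins can be found with $2^{O(OPT\log^2 OPT)}+O(N)$ arithmetic operations, where $N$ is the input length.

## 1 Introduction

This paper gives short proofs of the two theorems of Jansen, Kratsch, Marx, and Schlotter [9] on packing items into few bins. In BIN PACKING, items with positive rational sizes at most 1 must be distributed among as few unit bins as possible. We write $OPT(I)$ for the optimum of an instance $I$, and $N$ for its length. In UNARY BIN PACKING, the item sizes and the bin capacity $C$ are positive integers written in unary, and we ask whether a given number $k$ of bins is enough.

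With sizes in binary, the problem is NP-hard for two bins, since it contains PARTITION [11]. It can nevertheless be approximated well by the grouping techniques of de la Vega and Lueker [5] and of Karmarkar and Karp [10]. Using these techniques, Jansen et al. showed that one extra bin makes the problem fixed-parameter tractable. As in their analysis, an arithmetic operation on item sizes counts as one step.

**Theorem 1 ([9]).** *Given a* BIN PACKING *instance $I$ of length $N$, one can find a packing with at most $OPT(I)+1$ bins in*
$$2^{O(OPT(I)\log^2 OPT(I))}+O(N)$$
*steps.*

Our proof, in Section 2, keeps the outline of [9]: round, apply dynamic programming, and add the small items greedily. The difference is that the cardinality of a group depends on its position in the sorted list, not on the sizes of its items. This removes the class of medium items, the enumeration of pre-assignments, and the estimates for dyadic size intervals.

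With sizes in unary, dynamic programming decides the problem exactly in time $N^{O(k)}$. The main theorem of [9], and the main subject of this paper, excludes running time $f(k)\cdot N^{O(1)}$ for computable $f$, unless FPT = W[1].

**Theorem 2 ([9]).** *With the number of bins as the parameter,* UNARY BIN PACKING *is* W[1]*-hard.*

The original proof reduces CLIQUE to a packing problem for 10-dimensional vectors with $\binom k2+k+1$ bins of different capacities, and then reduces that problem to UNARY BIN PACKING. It copies the choice of a vertex from bin to bin, and uses non-averaging and sumfree sets to keep the copies consistent. The journal version of [9] starts from SUBGRAPH ISOMORPHISM and also excludes time $N^{o(k/\log k)}$ under the Exponential Time Hypothesis (ETH).

Bringmann, Dürr, and Węgrzycki [3] recently showed that ETH excludes time $2^{o(m)}C^{o(k)}$ for $m$ items. They reduce from 3-SAT and build communication channels between the bins; the resulting numbers are exponentially large, so this is not a W[1]-hardness reduction. Bodlaender, Hanaka, and Otachi [2] give simple hardness proofs for a generalization in which each item has a list of permitted bins, parameterized by pathwidth or treewidth. For the number of bins as the parameter, they rely on [9].

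Our proof of Theorem 2, in Section 3, copies nothing between bins. We name the vertices of an $n$-vertex graph $n^6+1,\dots,n^6+n$ and turn the edge $xy$ into an item of size $x^2y^2$. The edges at a vertex then form the *only* edge set of their total size. A bin that selects a vertex can therefore be forced to take all its edges, so two bins cannot select adjacent vertices. The only outside result we use is the W[1]-hardness of INDEPENDENT SET [6]. The reduction runs in polynomial time and increases the parameter by just one.

## 2 Packing with one extra bin in FPT time

In this section we prove Theorem 1. Let $size(X)$ be the total size of a set $X$ of items, and let $K=\lceil size(I)\rceil$, so that $K\le OPT(I)$. If $K\le 1$, one bin holds everything, so assume $K\ge2$. Call an item *small* if its size is at most $\frac1{K+1}$, and *large* otherwise. There are at most $K(K+1)$ large items. (Setting the small items aside in this way is standard; see [5, 7, 9].)

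Sort the large items by non-increasing size, and cut the list into consecutive *levels* $L_0,L_1,\dots$, where $L_r$ consists of $2K$ consecutive *groups* of $2^r$ items each. We stop when the list ends, so only the last level and its last group can be incomplete.

For each nonempty level $L_r$ with $r\ge1$, let $D_r$ be its first group, and let $D$ be the union of these groups. Let $J$ be the instance formed by all other groups, with each item rounded up to the largest size in its group.

**Lemma 1.** *We have $size(D)\le1$ and $OPT(J)\le OPT(I)$.*

*Proof.* The group $D_r$ has at most $2^r$ items. The level $L_{r-1}$ before it has exactly $K2^r$ items, each at least as large as every item of $D_r$. Hence $size(D_r)\le size(L_{r-1})/K$. Summing over $r$ gives $size(D)\le size(I)/K\le1$.

To pack $J$, start from an optimal packing of $I$. The groups of $L_0$ are singletons, so their items are unchanged and keep their places. Every other group of $J$ is directly preceded by a complete group of the same level. Its rounded items take the places of the original items of that group, which are at least as many and at least as large. □

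**Lemma 2.** *An optimal packing of $J$ can be found in $2^{O(K\log^2K)}$ steps.*

*Proof.* If $L_r$ is nonempty, then counting the items before it gives $2K(2^r-1)<K(K+1)$, and so $2^r\le K$. Thus $J$ has at most $2K(1+\log_2K)$ groups, each consisting of at most $K$ equal items.

Describe a sub-instance of $J$ by the vector $\mathbf a$ that counts its items in each group. The number of such vectors is at most
$$Z=(K+1)^{2K(1+\log_2K)}=2^{O(K\log^2K)}.$$
We have $OPT(\mathbf 0)=0$, and for $\mathbf a\ne\mathbf 0$,
$$OPT(\mathbf a)=1+\min\{OPT(\mathbf a-\mathbf p)\mid \mathbf 0\ne\mathbf p\le\mathbf a,\ size(\mathbf p)\le1\},$$
where $\mathbf p$ ranges over the same vectors. Evaluating this recurrence and tracing back the minimizers takes $Z^2K^{O(1)}$ steps. □

The algorithm has three phases:

**(1)** Compute $K$, sort the large items, and form $D$ and $J$.

**(2)** Pack $J$ optimally, restore the original sizes, and put $D$ into one more bin.

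**(3)** Add the small items by Next Fit. That is, start at the first bin, move on whenever the current item does not fit, and open a new bin when none is left.

*Proof (of Theorem 1).* By Lemma 1, phase (2) gives a feasible packing with at most $OPT(I)+1$ bins. Suppose that phase (3) opens bin number $OPT(I)+2$. Then each of the first $K+1\le OPT(I)+1$ bins has rejected a small item, so each has load greater than $\frac K{K+1}$. This contradicts $size(I)\le K$.

Phases (1) and (3) take $O(N)+K^{O(1)}$ steps, since only the large items are sorted. Lemma 2 and $K\le OPT(I)$ give the stated bound. □

## 3 Parameterized hardness from Independent Set

In this section we prove Theorem 2, independently of Section 2. The INDEPENDENT SET problem asks whether a given simple graph has $k$ pairwise non-adjacent vertices. It is W[1]-hard with parameter $k$ [6]. Section 3.1 defines weights on the edges of the graph, and Section 3.2 gives the reduction.

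### 3.1 Weights that identify stars

Let $G=(V,E)$ be a simple graph with $n$ vertices, named so that
$$V=\{n^6+1,\dots,n^6+n\}.$$
Give the edge with endpoints $x$ and $y$ the weight $w(xy)=x^2y^2$, and let $w(F)$ be the total weight of a set $F\subseteq E$. The *star* $E_v$ is the set of edges incident with $v$.

**Lemma 3.** *If $v\in V$ and $F\subseteq E$ satisfy $w(F)=w(E_v)$, then $F=E_v$.*

*Proof.* The weight of each edge in $E_v$ is divisible by $v$. Therefore
$$R:=\sum_{xy\in F}(x-v)^2(y-v)^2\ \equiv\ w(F)=w(E_v)\ \equiv\ 0\pmod v .$$
The sum has at most $n^2$ terms, each between $0$ and $n^4$. So $0\le R\le n^6<v$, which forces $R=0$. Every term then vanishes, which means that $F\subseteq E_v$. Since weights are positive and $w(F)=w(E_v)$, we get $F=E_v$. □

Forcing equality through a sum of squares is an old idea. It underlies Behrend's construction [1] and the non-averaging sets of [9], and squared polynomials single out the faces of cyclic polytopes in a similar way [8]. Here it is used to identify an entire star, however many edges it has.

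### 3.2 Hardness of the unary problem

The next lemma is a parameterized reduction from INDEPENDENT SET, so it proves Theorem 2. Three devices in it are familiar. Independent sets correspond to families of disjoint stars, as in Karp's reduction to SET PACKING [11]. One bin collects the unused items and makes the instance tight, as in [9]. Finally, large dummy items reduce the space in the other bins, which is a standard trick.

**Lemma 4.** *Given a graph $G=(V,E)$ and an integer $k$ with $1\le k\le|V|$, one can construct in polynomial time an instance of* UNARY BIN PACKING *with $k+1$ bins that is solvable if and only if $G$ has an independent set of size $k$.*

*Proof.* Adding three vertices adjacent to all others does not change the independence number. Hence we may assume that $n=|V|\ge k+3$ and $E\neq\emptyset$. Take the weights of Section 3.1, and let $W=w(E)>0$.

**Bin capacity.** Each of the $k+1$ bins has capacity
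$$C=(3n-3k-1)W\ \ge\ 8W.$$

**Item sizes.** We create

- an *edge item* of size $w(e)$ for each $e\in E$,
- a *vertex item* of size $3W-w(E_v)\ge 2W$ for each $v\in V$, and
- $k$ *blockers*, each of size $C-3W>C/2$.

Each edge lies in two stars, so the total size of the items is
$$W+(3nW-2W)+k(C-3W)=(k+1)C. \tag{1}$$
An edge has weight $O(n^{24})$, so $W=O(n^{26})$ and $(k+1)C=O(n^{28})$. Thus the instance can be written in unary in polynomial time.

**Direction $\Rightarrow$.** Let $S$ be an independent set of size $k$. For each $v\in S$, fill one bin with a blocker, the vertex item of $v$, and the edge items of $E_v$. This is possible because the stars of the vertices in $S$ are pairwise disjoint. Each of these $k$ bins has load exactly $C$. By (1), the remaining items have total size $C$ and fit into the last bin.

**Direction $\Leftarrow$.** Consider a packing into $k+1$ bins. By (1), every bin is exactly full. The blockers are larger than $C/2$, so they lie in $k$ different bins.

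In such a bin, the other items have total size exactly $3W$. All edge items together have size $W$, while any two vertex items together have size at least $4W$. Hence the bin contains exactly one vertex item, say that of $v$. Its edge items then have total size $w(E_v)$, and by Lemma 3 they are precisely the items of $E_v$.

This gives $k$ distinct vertices whose stars lie in different bins. No two of them are adjacent, since an edge joining them would lie in two bins. □

Unless ETH fails, INDEPENDENT SET has no algorithm with running time $f(k)\cdot n^{o(k)}$ for any computable $f$ [4]. Lemma 4 produces $k+1$ bins and an instance of length $n^{O(1)}$, so this bound transfers directly.

**Corollary 1.** *Assuming ETH,* UNARY BIN PACKING *with $k$ bins and input length $N$ cannot be solved in time $f(k)\cdot N^{o(k)}$ for any computable function $f$.*

The tight exponent was first obtained in [3], answering a question from the journal version of [9]. The bound in [3] also allows a factor subexponential in the number of items, which Corollary 1 does not.
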